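# The Dimension of Deep Boltzmann Machines and Belief Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension of a latent variable model is the number of independent directions in which its parameters move the visible distribution. For restricted Boltzmann machines, a formula was conjectured by Cueto, Morton and Sturmfels and proved by Montúfar and Morton. We determine the dimension of deep Boltzmann machines, deep belief networks, sigmoid belief networks and noisy-OR networks with binary units and fully connected layers, for every depth and all widths. The four models have the same dimension. It is the smaller of the parameter count and the best bound obtained by cutting the network at one layer, and there are no exceptional architectures. As consequences, we classify the architectures that are generically identifiable up to finitely many choices, and those whose models have full dimension.

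## 1. Layered Binary Networks and the Dimension Problem

Algebraic statistics treats a latent variable model as a semialgebraic subset of a probability simplex. The dimension of this set is the generic rank of the Fisher information. It decides whether the parameters are locally determined by the visible distribution, and it replaces the parameter count in the model selection criterion of Geiger, Heckerman and Meek [5]. In this article, we compute it for the classical deep generative models with binary units.

Write $\Omega_n=\{0,1\}^n$, and let $\mathbb R^{\Omega_n}$ be the space of real functions on $\Omega_n$.

**Definition 1.1.** Let $W\in\mathbb R^{n\times m}$ and $b\in\mathbb R^n$. For $v\in\Omega_n$ and $h\in\Omega_m$, put $z=Wh+b$. The *undirected*, *sigmoid* and *noisy-OR kernels* are, respectively,

$$
K(v,h)=\prod_{i=1}^n e^{v_iz_i},\qquad
K(v,h)=\prod_{i=1}^n \frac{e^{v_iz_i}}{1+e^{z_i}},\qquad
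K(v,h)=\prod_{i=1}^n (1-e^{-z_i})^{v_i}(e^{-z_i})^{1-v_i}.
$$

For the noisy-OR kernel, the entries of $W$ and $b$ are required to be positive.

**Definition 1.2.** An *architecture* of depth $L\ge0$ is a sequence $\mathbf n=(n_0,\dots,n_L)$ of positive integers. A *layered binary network* consists of an architecture and a choice of type for each of $L$ kernels $K_i$ on $\Omega_{n_{i-1}}\times\Omega_{n_i}$. Its parameters are $\theta=(W_1,b_1,\dots,W_L,b_L,c)$, where $c\in\mathbb R^{n_L}$. Its *visible distribution* $p_\theta$ is the normalization of

$$
\tilde p_\theta(h^0)=\sum_{h^1,\dots,h^L}K_1(h^0,h^1)\cdots K_L(h^{L-1},h^L)\,e^{c\cdot h^L}.
$$

The set of all $p_\theta$ is the *model*. Its *dimension* $D$ is the maximal rank of the Jacobian of $\theta\mapsto p_\theta$.

**Remark 1.3.** If all kernels are undirected, the network is a *deep Boltzmann machine* [14], and for $L=1$ a *restricted Boltzmann machine* (RBM). If all are sigmoid, or all are noisy-OR, it is a *sigmoid belief network* or a *noisy-OR network* [13]. If $K_L$ is undirected and the others are sigmoid, it is a *deep belief network* [7]. For $L=0$, the model consists of the strictly positive product distributions.

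The number of parameters in the first $k$ kernels, and the total number of parameters, are

$$
P_k=\sum_{i=0}^{k-1}n_i(n_{i+1}+1),\qquad P=P_L+n_L .
$$

Clearly $D\le\min\{P,\,2^{n_0}-1\}$. Cueto, Morton and Sturmfels [3] conjectured that equality holds for every RBM and proved this in many cases. Montúfar and Morton settled the conjecture, using the dimension formula for mixtures of product distributions from [2].

**Theorem 1.4** ([12]). *The RBM with $n$ visible and $m$ hidden units has dimension $\min\{2^n,(n+1)(m+1)\}-1$.*

For deeper networks, equality can fail.

**Example 1.5.** The architecture $(10,3,10)$ has $83$ parameters. The last $43$ affect $p_\theta$ only through a distribution on $\Omega_3$. Hence $D\le40+7=47$.

Previous work on deep networks gives the dimension at two extremes. Identifiability theorems for directed models [6, 9] apply when the widths shrink by a factor of at least two from each layer to the next deeper one. Universal approximation theorems [10, 11, 15] give $D=2^{n_0}-1$ for certain architectures with exponentially many layers. For latent trees, the dimension reduces to that of smaller pieces [16], but fully connected layers are far from trees. To our knowledge, the following problem has remained open, even for two hidden layers.

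**Problem 1.6.** Determine the dimension of a layered binary network from its architecture.

## 2. The Dimension Formula

Our main result solves Problem 1.6. It shows that the obstruction in Example 1.5 is the only one.

**Theorem 2.1.** *Every layered binary network of depth $L\ge1$ has dimension*

$$
D=\min\Big\{P,\ \min_{0\le k\le L-1}\big(P_k+2^{n_k}-1\big)\Big\}.
$$

*In particular, the dimension does not depend on the types of the kernels.*

Throughout this section, put $n=n_0$ and $m=n_1$. The *tail* is the network with architecture $(n_1,\dots,n_L)$ obtained by deleting $K_1$. We denote its dimension by $D'$, its parameters by $\eta$, and its unnormalized visible distribution by $q_\eta\in\mathbb R^{\Omega_m}$. Thus $\theta=(W,b,\eta)$. A network of depth zero has dimension equal to its width, so Theorem 2.1 is equivalent to the recursion

$$
D=\min\{2^n-1,\ n(m+1)+D'\}.\tag{1}
$$

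The upper bound comes from cutting at a layer, as in the dimension bounds for polynomial networks in [4, 8].

**Lemma 2.2.** $D\le\min\{2^n-1,\ n(m+1)+D'\}$.

*Proof.* The simplex has dimension $2^n-1$. Moreover, $p_\theta$ is a smooth function of $W$, $b$ and the normalization of $q_\eta$. The chain rule gives the second bound. ∎

For the lower bound, we pass from the Jacobian to a linear algebra problem in which the tail appears only as a subspace of known dimension (Lemmas 2.4 and 2.5). We then solve that problem for an arbitrary subspace (Theorem 2.7). The standard facts on ranks and limits that we use are collected in Appendix A.

We write $v_i$ and $h_j$ for the coordinate functions on $\Omega_n$ and $\Omega_m$, and we multiply functions pointwise. The indicator of a point $h$ is $\delta_h$, its number of ones is $|h|$, and the unit vectors are $\mathbf e_j$.

**Definition 2.3.** For $W\in\mathbb R^{n\times m}$, define $E_W:\mathbb R^{\Omega_m}\to\mathbb R^{\Omega_n}$ by

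$$
(E_Wg)(v)=\sum_{h\in\Omega_m}g(h)\,e^{v^\top Wh}.
$$

For subspaces $S,T\subseteq\mathbb R^{\Omega_m}$, put

$$
R_W(S,T)=E_WT+\sum_{i=1}^n v_i\,E_WS,\qquad \rho_n(S,T)=\max_W\dim R_W(S,T).
$$

The maximum is attained on a dense open set of matrices $W$, and $\rho_n$ is monotone in $S$ and $T$.

For a positive function $q$ on $\Omega_m$, let

$$
S(q)=\operatorname{span}\{q,\,h_1q,\dots,h_mq\}.
$$

This space has dimension $m+1$. Let $T_\theta$ be the span of $\tilde p_\theta$ and its partial derivatives, and define $T_\eta$ from $q_\eta$ in the same way. The differential of the normalization map at $\tilde p_\theta$ has kernel $\mathbb R\tilde p_\theta$. Hence

$$
\max_\theta\dim T_\theta=D+1,\qquad \max_\eta\dim T_\eta=D'+1 .
$$

**Lemma 2.4.** *For every $\eta$, we have $D+1\ge\rho_n(S(q_\eta),T_\eta)$.*

*Proof.* Write $q=q_\eta$. Suppose first that $K_1$ is undirected. Then $\tilde p_\theta=e^{b\cdot v}E_Wq$. After multiplication by $e^{-b\cdot v}$, this function and its derivatives with respect to $\eta_a$, $b_i$ and $W_{ij}$ become

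$$
E_Wq,\qquad E_W(\partial q/\partial\eta_a),\qquad v_iE_Wq,\qquad v_iE_W(h_jq).\tag{2}
$$

Therefore

$$
\dim T_\theta=\dim R_W(S(q),T_\eta).\tag{3}
$$

Suppose next that $K_1$ is sigmoid. Then

$$
e^{-b\cdot v}K_1(v,h)=\frac{e^{v^\top Wh}}{\prod_i(1+e^{z_i})},\qquad
\frac{\partial K_1}{\partial z_i}=\Big(v_i-\frac{e^{z_i}}{1+e^{z_i}}\Big)K_1 .
$$

Fix $W$ and $\eta$, and let every $b_i\to-\infty$. After multiplication by $e^{-b\cdot v}$, the generators of $T_\theta$ converge to the functions (2). Hence $\dim T_\theta\ge\dim R_W(S(q),T_\eta)$ for some $b$.

Finally, suppose that $K_1$ is noisy-OR. Define

$$
(Mf)(u)=\sum_{v:\ u\cdot v=0}f(v),\qquad u\in\Omega_n .
$$

The linear map $M$ is invertible by Möbius inversion, and it sends $K_1(\cdot,h)$ to $u\mapsto e^{-u\cdot z}$. Thus $M\tilde p_\theta$ is the undirected expression at $(-W,-b)$, and $\dim T_\theta=\dim R_{-W}(S(q),T_\eta)$. The right side is maximal on a dense set, so it is maximal for some $W$ with positive entries. ∎

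Let $\mathcal S_m$ be the closure, in the Grassmannian of $(m+1)$-dimensional subspaces of $\mathbb R^{\Omega_m}$, of

$$
\{S(q): q\text{ is a strictly positive product distribution}\}.
$$

**Lemma 2.5.** *For every $S\in\mathcal S_m$, there is a subspace $T\supseteq S$ such that*

$$
\dim T=D'+1\qquad\text{and}\qquad D+1\ge\rho_n(S,T).
$$

*Proof.* Let $b'$ be the bias vector of layer $1$, so $b'=c$ if $L=1$ and $b'=b_2$ otherwise. Put

$$
S'_\eta=\operatorname{span}\{q_\eta,\ \partial q_\eta/\partial b'_1,\dots,\partial q_\eta/\partial b'_m\}\subseteq T_\eta .
$$

Let $q$ be a strictly positive product distribution. Set $W_2=0$ if $L\ge2$. For each type of kernel, we can then choose $b'$ so that $q_\eta$ is a positive multiple of $q$. At this point, $\partial q_\eta/\partial b'_j$ equals $q_\eta$ times a nonconstant affine function of $h_j$. Hence

$$
S'_\eta=S(q_\eta)=S(q).
$$

Both $S'_\eta$ and $S(q_\eta)$ vary continuously near this point. For a noisy-OR kernel the point lies on the boundary of the parameter domain, but the formulas extend smoothly across $W_2=0$.

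The parameters with $\dim T_\eta=D'+1$ are dense. Approximating $S$ by spaces $S(q)$ and perturbing the points just constructed, we obtain parameters $\eta_\nu$ with

$$
\dim T_{\eta_\nu}=D'+1,\qquad S'_{\eta_\nu}\to S,\qquad S(q_{\eta_\nu})\to S .
$$

Pass to a subsequence along which $T_{\eta_\nu}$ converges to a subspace $T$. Then $\dim T=D'+1$ and $T\supseteq S$.

Fix $W$ attaining $\rho_n(S,T)$. For large $\nu$, semicontinuity of rank gives

$$
\dim R_W(S(q_{\eta_\nu}),T_{\eta_\nu})\ge\rho_n(S,T).
$$

Lemma 2.4 completes the proof. ∎

We use two kinds of limit points of $\mathcal S_m$. Put

$$
B=\{0,\mathbf e_1,\dots,\mathbf e_m\},\qquad S_A=\operatorname{span}\{\delta_a:a\in A\}\quad\text{for }A\subseteq B .
$$

If every unit is on with probability $\varepsilon\to0$, then $q\to\delta_0$ and $h_jq/\varepsilon\to\delta_{\mathbf e_j}$. Thus $S_B\in\mathcal S_m$. For RBMs, this limit is essentially the comparison with mixtures made in [12].

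For $m=2$ and $\gamma>0$, let the units be on with probabilities $\varepsilon\to0$ and $\gamma/(1+\gamma)$. This gives

$$
S^\gamma=\operatorname{span}\{\delta_0,\ \delta_{\mathbf e_2},\ \delta_{\mathbf e_1}+\gamma\delta_{\mathbf e_1+\mathbf e_2}\}\in\mathcal S_2 .
$$

Now define $\kappa_0=\kappa_1=\kappa_2=1$ and

$$
\kappa_n=2\Big\lfloor\frac{2^{n-1}}{n+1}\Big\rfloor\qquad(n\ge3).
$$

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\kappa_n$ | 1 | 1 | 1 | 2 | 2 | 4 | 8 | 16 |
| $2^n-(n+1)\kappa_n$ | 0 | 0 | 1 | 0 | 6 | 8 | 8 | 0 |

*Table 1. The first values of $\kappa_n$.*

**Lemma 2.6.** *We have $\kappa_n\ge1$ for all $n$, and:*

1. *$0\le2^n-(n+1)\kappa_n\le2n$ for $n\ge0$;*
2. *$\kappa_n\le2\kappa_{n-1}$ for $n\ge1$;*
3. *$2^n-(n+1)\kappa_n\le\kappa_n$ for $n\ge6$.*

*Proof.* For $n\le7$, see Table 1. Let $n\ge8$. The quantity in part 1 is twice the remainder of $2^{n-1}$ modulo $n+1$. Since $2^{n-1}\ge n(n+1)$, we have $\kappa_n\ge2n$, which gives part 3. The same inequality gives $2^{n-1}/n\ge2^{n-1}/(n+1)+1$. Hence

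$$
\kappa_{n-1}\ge\lfloor2^{n-1}/n\rfloor-1\ge\kappa_n/2 .\qquad∎
$$

The next theorem is the main step. It is proved in Section 3.

**Theorem 2.7.** *Let $n\ge0$, $m\ge1$, and $A\subseteq B$ with $|A|\le\kappa_n$. Let $T\subseteq\mathbb R^{\Omega_m}$ be any subspace containing $S_A$. If $A$ is empty, assume that $T$ contains some $\delta_h$. Then*

$$
\rho_n(S_A,T)=\min\{2^n,\ n|A|+\dim T\}.
$$

Two pairs of widths need a separate calculation, which is carried out by hand in Appendix B.

**Lemma 2.8.**

1. *If $m=2$, then $\rho_4(S^\gamma,\mathbb R^{\Omega_2})=16$ for some $\gamma>0$.*
2. *If $m=4$, $T\supseteq S_B$ and $\dim T\ge10$, then $\rho_5(S_B,T)=32$.*

*Proof of Theorem 2.1.* We prove (1) by induction on $L$. By Lemma 2.2, it suffices to show

$$
D+1\ge\min\{2^n,\ n(m+1)+D'+1\}.\tag{4}
$$

*Case 1: $m+1\le\kappa_n$.* Apply Lemma 2.5 with $S=S_B$, and then Theorem 2.7 with $A=B$. This gives (4).

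*Case 2: $L=1$ or $(n+1)(m+1)\ge2^n$.* For an RBM, $T_\eta=S(q_\eta)$. By Theorem 1.4 and (3), there is therefore a strictly positive product distribution $q$ with

$$
\rho_n(S(q),S(q))=\min\{2^n,(n+1)(m+1)\}.
$$

Lemma 2.5 with $S=S(q)$ shows that $D+1$ is at least this number. If $L=1$, then $D'=m$, so (4) holds. If $(n+1)(m+1)\ge2^n$, then $D+1\ge2^n$, so (4) holds again.

*Case 3: neither case applies.* Then $L\ge2$ and

$$
\kappa_n<m+1<\frac{2^n}{n+1}.
$$

Since $m\ge1$, this forces $n\ge4$. Lemma 2.6(1) gives $2^n/(n+1)<\kappa_n+2$, so $m=\kappa_n$. By the induction hypothesis,

$$
D'+1\ge\min\{2^m,\ 2m+2\}.\tag{5}
$$

We show that $D+1\ge2^n$.

- If $n=4$, then $m=2$ and $D'+1=4$. Lemma 2.5 with $S=S^\gamma$ gives $T=\mathbb R^{\Omega_2}$, and Lemma 2.8(1) applies.
- If $n=5$, then $m=4$ and $D'+1\ge10$. Use Lemma 2.5 with $S=S_B$, followed by Lemma 2.8(2).
- If $n\ge6$, then $m\ge8$. Take $T$ from Lemma 2.5 with $S=S_B$, and put $A=B\setminus\{0\}$, so that $|A|=\kappa_n$. By (5) and Lemma 2.6(3),
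$$
n|A|+\dim T\ge(n+1)\kappa_n+\kappa_n+2\ge2^n .
$$
Theorem 2.7 gives $\rho_n(S_B,T)\ge\rho_n(S_A,T)=2^n$. ∎

## 3. Interpolation at Dependent Points

In this section, we prove Theorem 2.7. We first explain its geometric meaning.

A linear functional $\lambda$ on $\mathbb R^{\Omega_n}$ corresponds to the multiaffine polynomial $F(u)=\sum_v\lambda_vu^v$. Let $u(h)=\exp(Wh)$, taken entrywise. Then

$$
\lambda(E_W\delta_h)=F(u(h)),\qquad \lambda(v_iE_W\delta_h)=(u_i\partial_iF)(u(h)).\tag{6}
$$

We say that $F$ is *singular* at a point if $F$ and its gradient vanish there. The annihilator of $R_W(S_A,T)$ consists of the polynomials that are singular at $u(a)$ for all $a\in A$ and satisfy $\sum_hg(h)F(u(h))=0$ for all $g\in T$.

For independent general points, Abo, Ottaviani and Peterson [1] treat such problems by dividing the points between two smaller problems. We follow their induction, with two additional difficulties. The points satisfy relations such as $u(\mathbf e_1+\mathbf e_2)=u(\mathbf e_1)u(\mathbf e_2)$, so they cannot be moved separately. Also, $T$ is arbitrary and may couple all the points. We divide $\Omega_m$ by a hyperplane and show that some hyperplane gives each smaller problem exactly half of the conditions.

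**Definition 3.1.** An affine function $\ell:\mathbb R^m\to\mathbb R$ is *regular* if it is injective and nowhere zero on $\Omega_m$. The *leading point* of a nonzero $g\in\mathbb R^{\Omega_m}$ is the point of its support where $\ell$ is largest. For a subspace $T$, put

$$
\begin{aligned}
T^{<}&=\{g\in T:\ g(h)=0\text{ whenever }\ell(h)>0\},\\
T^{>}&=\operatorname{span}\{\delta_h:\ \ell(h)>0\text{ and }h\text{ is the leading point of some }g\in T\}.
\end{aligned}
$$

If $S_A\subseteq T$, put $A_\pm=\{a\in A:\pm\ell(a)>0\}$ and

$$
T_-=T^{<}\oplus S_{A_+},\qquad T_+=T^{>}\oplus S_{A_-}.
$$

Both $T_-$ and $T_+$ contain $S_A$. By Gaussian elimination, $T$ has a basis with distinct leading points, so $\dim T^<+\dim T^>=\dim T$. Consequently, the numbers

$$
N=n|A|+\dim T,\qquad N_\pm=(n-1)|A_\pm|+\dim T_\pm
$$

satisfy

$$
N_-+N_+=N.\tag{7}
$$

**Lemma 3.2.** *If $n\ge1$, $S_A\subseteq T$ and $\ell$ is regular, then*

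$$
\rho_n(S_A,T)\ge\rho_{n-1}(S_{A_-},T_-)+\rho_{n-1}(S_{A_+},T_+).
$$

*Proof.* Choose $W'\in\mathbb R^{(n-1)\times m}$ attaining both maxima on the right, and write $E'=E_{W'}$. Write $\ell(h)=\ell(0)+\omega\cdot h$, and form $W$ by appending the row $\tau\omega$ to $W'$. Identify $f\in\mathbb R^{\Omega_n}$ with the pair

$$
\big(f|_{v_n=0},\ e^{\tau\ell(0)}f|_{v_n=1}\big).
$$

This is a linear isomorphism, under which $E_Wg=(E'g,\ E'(e^{\tau\ell}g))$. We list limits, as $\tau\to\infty$, of elements of $R_W(S_A,T)$.

- If $g\in T^<$, then $E_Wg\to(E'g,0)$.
- If $g\in T$ has leading point $h$ and $\ell(h)>0$, then $e^{-\tau\ell(h)}E_Wg/g(h)\to(0,E'\delta_h)$.
- If $a\in A_-$ and $i<n$, then $v_iE_W\delta_a\to(v_iE'\delta_a,0)$.
- If $a\in A_+$ and $i<n$, then $e^{-\tau\ell(a)}v_iE_W\delta_a\to(0,v_iE'\delta_a)$.
- If $a\in A$, then $(1-v_n)E_W\delta_a=(E'\delta_a,0)$ and $e^{-\tau\ell(a)}v_nE_W\delta_a=(0,E'\delta_a)$.

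These limits span $R_{W'}(S_{A_-},T_-)\oplus R_{W'}(S_{A_+},T_+)$. The claim follows by semicontinuity of rank. ∎

**Lemma 3.3.** *Let $U\subseteq\mathbb R^{\Omega_m}$ be a subspace and let $\mathcal C$ be an open convex set of affine functions. As $\ell$ ranges over the regular functions in $\mathcal C$, the values of $\dim U^<$ form a set of consecutive integers.*

*Proof.* The hyperplanes $\{\ell:\ell(h)=0\}$, for $h\in\Omega_m$, are pairwise distinct. They cut $\mathcal C$ into open cells. Each cell contains regular functions, and $U^<$ is constant on it. Any two cells are joined by a segment in $\mathcal C$ that crosses one hyperplane at a time. A crossing adds or removes one equation $g(h)=0$ in the definition of $U^<$, so it changes the dimension by at most one. ∎

**Lemma 3.4.** *Assume the hypotheses of Theorem 2.7, with $n\ge1$ and $N=2^n$. Then there is a regular $\ell$ such that*

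$$
N_-=N_+=2^{n-1},\qquad |A_\pm|\le\kappa_{n-1},
$$

*and each of $T_-$ and $T_+$ contains some $\delta_h$.*

*Proof.* Put $k=|A|$. By (7), the equality $N_-=2^{n-1}$ implies $N_+=2^{n-1}$.

*The case $k\le1$.* Choose $a$ with $\delta_a\in T$, taking $a\in A$ if $k=1$. Choose a linear function $\ell_0$ that is injective on $\Omega_m$ and smallest at $a$. Consider $\ell=\ell_0-t$ for $t>\ell_0(a)$. Then $A_+$ is empty and $N_-=(n-1)k+\dim T^<$.

As $t$ increases, $\dim T^<$ takes every value from $1$ to $\dim T=2^n-nk$. This range contains $2^{n-1}-(n-1)k$, so some regular $\ell$ gives $N_-=2^{n-1}$. The space $T_-$ contains $\delta_a$. The space $T_+$ is spanned by indicators and has dimension $N_+\ge1$.

*The case $k\ge2$.* Here $n\ge3$ and $\kappa_n$ is even. We will arrange that

$$
|A_-|=k_-:=\lfloor k/2\rfloor,\qquad |A_+|=k_+:=\lceil k/2\rceil .
$$

Both numbers are at most $\kappa_n/2\le\kappa_{n-1}$, and both $T_\pm$ contain $S_A\neq0$. It remains to obtain $N_-=2^{n-1}$.

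Write $T=S_A\oplus U$, where $U=\{g\in T:g|_A=0\}$, and put

$$
s=\dim U=2^n-(n+1)k .
$$

Since $T^<=S_{A_-}\oplus U^<$, we have $N_-=nk_-+k_++\dim U^<$. The required value of $\dim U^<$ is therefore the integer

$$
s^*=2^{n-1}-nk_--k_+=
\begin{cases}s/2,&k\text{ even},\\ (s+n-1)/2,&k\text{ odd}.\end{cases}
$$

If $k$ is odd, then $k+1\le\kappa_n$, so $s\ge n+1$ by Lemma 2.6(1). In all cases,

$$
s=s^*=0\qquad\text{or}\qquad s/2\le s^*\le s-1.\tag{8}
$$

We next choose $A_-$. Let $J=\{j:\mathbf e_j\in A\}$. Since $|J|\ge k-1\ge2k_--1$, there are subsets $I,I'\subseteq J$ of size $k_-$ with $|I\cap I'|\le1$. Let $H_I$ be the set of nonzero $h\in\Omega_m$ whose ones all lie in $I$. Let $U_I$ consist of the functions in $U$ supported on $H_I$. We have $H_I\cap H_{I'}\subseteq A$, and hence $U_I\cap U_{I'}=0$. After exchanging $I$ and $I'$ if necessary,

$$
\dim U_I\le s/2 .
$$

Let $\mathcal C$ be the open convex set defined by

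$$
\ell(0)>0,\qquad \ell(\mathbf e_j)<0\ \ (j\in I),\qquad \ell(\mathbf e_j)>0\ \ (j\in J\setminus I).
$$

Every $\ell\in\mathcal C$ has $A_-=\{\mathbf e_j:j\in I\}$. An affine function can be prescribed freely on $B$, and then

$$
\ell(h)=\sum_{j}h_j\,\ell(\mathbf e_j)-(|h|-1)\,\ell(0).\tag{9}
$$

Consider the following two members of $\mathcal C$.

- Take $\ell(0)=1$, $\ell(\mathbf e_j)=-1$ for $j\in I$, and $\ell(\mathbf e_j)=2m$ otherwise. By (9), $\ell$ is negative on $H_I$ and positive on the rest of $\Omega_m$. Thus $\dim U^<=\dim U_I\le s/2$.
- Take $\ell(0)=3$, $\ell(\mathbf e_j)=1$ for $j\in J\setminus I$, and $\ell(\mathbf e_j)=-1$ otherwise. For $|h|\ge2$, (9) gives $\ell(h)\le3-2|h|<0$. Thus $\ell$ is negative outside $A\cup\{0\}$, and $\dim U^<\ge s-1$.

Small perturbations make both functions regular without changing their signs on $\Omega_m$. By (8) and Lemma 3.3, some regular $\ell\in\mathcal C$ has $\dim U^<=s^*$. ∎

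*Proof of Theorem 2.7.* Counting generators gives $\rho_n(S_A,T)\le\min\{2^n,N\}$. We prove the reverse inequality by induction on $n$, for all $m$ at once.

For $n=0$, the space $\mathbb R^{\Omega_0}$ is one-dimensional and $E_W\delta_h=1$. Since $T$ contains some $\delta_h$, the claim holds.

Let $n\ge1$, and suppose first that $N=2^n$. Choose $\ell$ as in Lemma 3.4. The induction hypothesis gives $\rho_{n-1}(S_{A_\pm},T_\pm)=2^{n-1}$, so Lemma 3.2 gives $\rho_n(S_A,T)=2^n$.

Suppose that $N>2^n$. Since $(n+1)|A|\le2^n$, we can replace $T$ by a subspace of dimension $2^n-n|A|$ that still contains $S_A$ and some $\delta_h$. The preceding case applies.

Finally, suppose that $N<2^n$, and put $d=2^n-N$. Embed $\Omega_m$ in $\Omega_{m+d}$ by appending zeros, and extend functions by zero. Enlarge $T$ by $\delta_{\mathbf e_{m+1}},\dots,\delta_{\mathbf e_{m+d}}$. The enlarged problem has $N=2^n$, so its generators are independent for some weight matrix. The original $N$ generators are among them and involve only the first $m$ columns of that matrix. Hence $\rho_n(S_A,T)=N$. ∎

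## 4. Identifiable and Filling Architectures

We now read off the two extreme cases of Theorem 2.1. The statements hold for every choice of kernels.

### 4.1 Identifiability

A network is *finitely identifiable* if, for almost every $\theta$, only finitely many parameters give the distribution $p_\theta$. This is equivalent to $D=P$; see Appendix A.

**Corollary 4.1.** *A layered binary network is finitely identifiable if and only if*

$$
P-P_k\le2^{n_k}-1\qquad\text{for }0\le k\le L-1 .
$$

*Proof.* These inequalities say that $P$ attains the minimum in Theorem 2.1. ∎

The left side is the number of parameters of the network $(n_k,\dots,n_L)$. Thus the counting condition, imposed at every layer, is sufficient as well as necessary.

**Example 4.2.** The deep Boltzmann machine $(784,500,1000)$ used in [14] is finitely identifiable, although its hidden widths increase. The architecture $(10,3,10)$ of Example 1.5 has dimension exactly $47$.

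### 4.2 Full dimension

An architecture is *filling* if $D=2^{n_0}-1$. Equivalently, its model has positive volume in the simplex.

**Corollary 4.3.** *An architecture is filling if and only if*

$$
P\ge2^{n_0}-1\qquad\text{and}\qquad P_k\ge2^{n_0}-2^{n_k}\quad\text{for }1\le k\le L-1 .
$$

*If $n_k\ge n_0$ for $1\le k\le L-1$, then $D=\min\{P,\,2^{n_0}-1\}$.*

*Proof.* Compare each term in Theorem 2.1 with the term for $k=0$. ∎

**Example 4.4.** The architecture $(n,\dots,n)$ of depth $L$ has dimension $\min\{2^n-1,\ Ln(n+1)+n\}$. The architectures $(6,7,1)$ and $(6,5,3,1)$ have $P=D=63$, so they are both filling and finitely identifiable.

By Theorem 1.4, a filling RBM needs $\lceil2^n/(n+1)\rceil-1$ hidden units. We can now find the minimum over all depths.

**Corollary 4.5.** *For $n\ge6$, the least number of hidden units in a filling architecture with $n$ visible units is*

$$
\lceil2^{n/2+1}\rceil-n-2 .
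$$

*It is attained with two hidden layers.*

*Proof.* Put $t=\lceil2^{n/2+1}\rceil$. Let $\alpha$ and $\beta$ count the units in odd and even layers, including the visible layer. Then $P+1\le(\alpha+1)(\beta+1)$. A filling architecture has $P+1\ge2^n$, so $\alpha+\beta+2\ge t$.

Conversely, take $\alpha=\lceil t/2\rceil-1$ and $\beta=\lfloor t/2\rfloor-1$. For $n\ge6$, we have $\alpha\ge\beta>n$. The architecture $(n,\alpha,\beta-n)$ has $t-n-2$ hidden units and satisfies $P+1=\lfloor t^2/4\rfloor\ge2^n$. It is filling by Corollary 4.3. ∎

## 5. Conclusion

For fully connected binary layers, dimension is lost only when the parameters behind some layer exceed the dimension of that layer's probability simplex. The proof uses full connectivity to choose an arbitrary dividing hyperplane for each visible unit. Sparse and convolutional networks restrict this choice and would need a different count.

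Theorem 2.1 leaves two finer questions open. For a finitely identifiable network, it does not say whether the generic fiber consists only of the evident symmetries of the hidden units. For a filling architecture, it does not say whether the model is dense in the simplex. Corollaries 4.1 and 4.3 give exactly the architectures for which these questions arise.

## Appendix A: Ranks, Limits and Fibers

We record the standard facts used above.

*Generic rank.* A matrix of real analytic functions on a connected open set attains its maximal rank on a dense open subset of full measure. Indeed, a minor that is not identically zero vanishes only on a closed null set.

*Semicontinuity.* Suppose that $f_\nu^{(1)},\dots,f_\nu^{(r)}$ lie in a subspace $V_\nu$ and converge to independent vectors as $\nu\to\infty$. Then $\dim V_\nu\ge r$ for large $\nu$, because a nonzero minor stays nonzero nearby.

*Limits of subspaces.* Grassmannians are compact. A convergent sequence of subspaces has bases converging to any prescribed basis of the limit, and inclusions pass to limits.

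*Fibers.* The distribution $p_\theta$ is a rational function of the exponentials of the parameters. Hence the model is semialgebraic, and its dimension as such is the generic Jacobian rank $D$. If $D=P$, the complexified rational map has finite fibers over a nonempty Zariski open subset of its image, so the network is finitely identifiable. If $D<P$, the constant rank theorem shows that the fiber through almost every parameter is locally a manifold of dimension $P-D$.

## Appendix B: The Widths $(4,2)$ and $(5,4)$

In this appendix, we prove Lemma 2.8. Both cases involve mixtures of three product distributions on four bits, which are known to have dimension one less than expected [2]. We begin with an explicit form of this fact.

Let $x,y\in\mathbb R_{>0}^4$, with $1,x_i,y_i$ distinct for each $i$, and let $\mathbf 1=(1,1,1,1)$. Put

$$
\Pi(u)=\prod_{i=1}^4(u_i-y_i),\qquad \zeta_i(u_i)=\frac{(x_i-y_i)(u_i-1)}{(x_i-1)(u_i-y_i)} .
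$$

Thus $\zeta(x)=\mathbf 1$.

**Lemma B.1.** *A multiaffine polynomial $F$ in four variables is singular at $\mathbf 1$ and $y$ if and only if*

$$
F(u)=\Pi(u)\,Q(\zeta(u)),\qquad Q(\zeta)=\sum_{i<j}c_{ij}\zeta_i\zeta_j,\tag{10}
$$

*for some coefficients $c_{ij}$. Such an $F$ is also singular at $x$ if and only if $\nabla Q(\mathbf 1)=0$, that is,*

$$
c_{12}=c_{34},\qquad c_{13}=c_{24},\qquad c_{14}=c_{23},\qquad c_{12}+c_{13}+c_{14}=0.\tag{11}
$$

*In particular, the polynomials singular at all three points form a space of dimension two.*

*Proof.* The products $\prod_{i\in I}(u_i-1)\prod_{i\notin I}(u_i-y_i)$, for $I\subseteq\{1,2,3,4\}$, form a basis of the multiaffine polynomials. Singularity at $\mathbf 1$ means that the coefficients with $|I|\le1$ vanish. Singularity at $y$ means that those with $|I|\ge3$ vanish. This gives (10).

Near $x$, the function $\Pi$ is nonzero and $\zeta$ is a change of coordinates. So $F$ is singular at $x$ exactly when $Q$ is singular at $\mathbf 1$. By Euler's identity $\sum_i\partial_iQ(\mathbf 1)=2Q(\mathbf 1)$, this is equivalent to $\nabla Q(\mathbf 1)=0$. With $c_{ji}=c_{ij}$, these are the four equations $\sum_{j\ne i}c_{ij}=0$, whose solutions are given by (11). ∎

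*Proof of Lemma 2.8(1).* Take $W$ with columns $\log x$ and $\log y$. The four points $u(h)$ are $\mathbf 1$, $x$, $y$ and the entrywise product $xy$. By (6), a polynomial $F$ in the annihilator of $R_W(S^\gamma,\mathbb R^{\Omega_2})$ is singular at $\mathbf 1$ and $y$, and satisfies

$$
F(x)=F(xy)=0,\qquad \partial_iF(x)+\gamma y_i\,\partial_iF(xy)=0\quad(1\le i\le4).
$$

Write $F$ as in (10). At $x$ and $xy$ we have $\Pi\ne0$ and $Q\circ\zeta=0$, so $\partial_iF=\Pi\,\zeta_i'\,\partial_iQ$ there. The derivative $\zeta_i'$ is a nonzero constant multiple of $(u_i-y_i)^{-2}$. The conditions therefore become

$$
Q(\mathbf 1)=Q(\beta)=0,\qquad \partial_iQ(\mathbf 1)+\mu_i\,\partial_iQ(\beta)=0\quad(1\le i\le4),\tag{12}
$$

where

$$
\beta_i=\frac{(x_i-y_i)(x_iy_i-1)}{y_i(x_i-1)^2},\qquad
r_i=\frac{(x_i-y_i)^2}{y_i(x_i-1)^2},\qquad
\mu_i=\gamma\,\frac{\Pi(xy)}{\Pi(x)}\,r_i .
$$

These are six linear equations in the six unknowns $c_{ij}$. Their determinant $\Delta(\beta,\mu)$ is a polynomial in $\beta$ and $\mu$.

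We first show that $\Delta$ is not the zero polynomial. Take $\beta=(0,1,2,0)$ and $\mu=(1,0,0,0)$. Then (12) gives $\partial_iQ(\mathbf 1)=0$ for $i=2,3,4$, and Euler's identity gives $\partial_1Q(\mathbf 1)=0$. Hence (11) holds. The remaining equations are

$$
Q(\beta)=2c_{23}=0,\qquad \partial_1Q(\beta)=c_{12}+2c_{13}=0 .
$$

Together with (11), they force $Q=0$.

Next, the rational map $(x_i,y_i)\mapsto(\beta_i,r_i)$ has Zariski dense image in $\mathbb C^2$. Indeed, on the curve $x_iy_i=1$ it takes the values $(0,(x_i+1)^2/x_i)$. The closure of its image is thus an irreducible variety containing the line $\beta_i=0$. Since $\beta_i$ is not identically zero, this variety is the whole plane.

Setting $\gamma=\Pi(x)/\Pi(xy)$ gives $\mu=r$, so the map $(x,y,\gamma)\mapsto(\beta,\mu)$ also has Zariski dense image. Therefore $\Delta$ is a nonzero rational function of $(x,y,\gamma)$, and it is nonzero at almost every point with positive coordinates. At such a point, the annihilator is zero. ∎

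*Proof of Lemma 2.8(2).* Let $\ell$ be a regular function close to the affine function with

$$
\ell(0)=3,\qquad \ell(\mathbf e_1)=\ell(\mathbf e_2)=1,\qquad \ell(\mathbf e_3)=\ell(\mathbf e_4)=-1 .
$$

By (9), the points of $\Omega_4$ where $\ell$ is positive are exactly $0$, $\mathbf e_1$ and $\mathbf e_2$. For $A=B$, Definition 3.1 gives

$$
A_-=\{\mathbf e_3,\mathbf e_4\},\qquad T_-=T,\qquad A_+=\{0,\mathbf e_1,\mathbf e_2\},\qquad T_+=S_B .
$$

Since $|A_-|=2=\kappa_4$, Theorem 2.7 gives

$$
\rho_4(S_{A_-},T)=\min\{16,\ 8+\dim T\}=16 .
$$

For the other half, take $W'\in\mathbb R^{4\times4}$ with first two columns $\log x$ and $\log y$. The annihilator of $R_{W'}(S_{A_+},S_B)$ consists of the polynomials that are singular at $\mathbf 1$, $x$ and $y$ and vanish at $u(\mathbf e_3)$ and $u(\mathbf e_4)$. By Lemma B.1, the singularity conditions leave a space of dimension two.

The last two columns of $W'$ are free, so $u(\mathbf e_3)$ and $u(\mathbf e_4)$ can be any positive points. A nonzero polynomial does not vanish on the whole positive orthant, so we can choose these points successively to reduce the dimension to zero. Thus $\rho_4(S_{A_+},S_B)=16$, and Lemma 3.2 gives $\rho_5(S_B,T)=32$. ∎
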